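\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{thmtools,thm-restate}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\norm}[1]{\lVert #1 \rVert_2}

\title{Filter Factorization: A Short Proof that Scale-Invariant Image Sets are Identifiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Learning to deblur or super-resolve without clean images presupposes that the set of degraded images determines the set of sharp ones. Scanvic, Davies, Abry and Tachella proved that it does, up to any prescribed bandwidth, when the image set is scale-invariant. Their proof starts from a reconstruction formula and checks two set inclusions, each by its own Fourier computation. In this note, we derive the theorem from a fact about the filters alone: the target filter is a convolution multiple of a shrunken copy of the blur. The equality of sets then takes one line, and the formula is read off at the end. The derivation corrects a constant in that formula, and it also applies to images that do not decay at infinity.
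\end{abstract}

\section{Introduction}

An imaging system of finite resolution records, in the absence of noise, a measurement
\begin{equation}
	y = h * z,
\end{equation}
where $z$ is the scene and $h$ is a low-pass filter. The frequencies of $z$ beyond the cut-off of $h$ leave no trace in $y$. A self-supervised method can only hope to restore them if the measurements, taken as a whole, reveal what sharp images look like.

The main theorem of Scanvic et al.~\cite[Theorem~2]{scanvic} shows that scale-invariance is enough for this. The set of measurements then determines, through an explicit formula, the set of images that any other bandlimited filter $\varphi$ would have produced. A companion result~\cite[Theorem~1]{scanvic} states that invariance to rotations and translations is not enough.

In this note, we simplify the proof by moving the analysis from the images to the filters. Our contributions are:
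\begin{enumerate}
	\item We prove the whole identification theorem from one factorization of $\varphi$, with no inclusion to check and no auxiliary lemma.
	\item We correct the factor $s$ in its formula to $s^2$, and we give a short proof of the companion result that repairs the original example.
	\item We observe that the same argument covers images in any $L^p$ space and sets that are only approximately invariant.
\end{enumerate}

\section{Related work}

\paragraph{Equivariant imaging}
Chen, Tachella and Davies~\cite{ei,rei} observed that an invariance of the image set gives access to virtual measurement operators. Identification guarantees for finite-dimensional signals followed in~\cite{sensing}, and the field is surveyed in~\cite{survey}. The shrunken filter used below is a virtual operator in this spirit.

\paragraph{Scale-invariant models}
The closest work is~\cite{scanvic}, which contains the only proof of the identification theorem that we know of. The setting, both theorems, the reconstruction formula and the choice of the scale from a zero-free disc of $\hat h$ are due to its authors. What we change is the way the equality of sets is obtained.

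\paragraph{Division of filters}
Factoring one function through another by dividing their Fourier transforms is a classical device from Wiener's Tauberian theory~\cite{wiener}. Its combination with dilations is also classical. Kahane~\cite{kahane} studies Wiener's density problem with dilations allowed, and in the theory of Hardy spaces one expands a Schwartz function in convolution multiples of dilates of a kernel with non-zero integral~\cite[Ch.~III]{stein}. In super-resolution, correction filters are used to make measurements imitate those of another kernel~\cite{correction}. We borrow the device but none of these results, as the case we need is immediate.

\section{Identification from bandlimited measurements}
\label{section.theory}

We keep the setting and the theorem numbers of~\cite{scanvic}. Images and filters belong to the Schwartz space $\cS$ of functions $\mathbb R^2 \to \mathbb C^d$, with Fourier transform and convolution
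\begin{align}
	\hat z(\xi) &= \int_{\mathbb R^2} z(u)\, e^{-i2\pi \xi^\top u} \,\mathrm du, \label{eq:fourier} \\
	(h * z)(u) &= \int_{\mathbb R^2} h(v)\, z(u - v) \,\mathrm dv. \label{eq:conv}
\end{align}
Products and quotients are taken channel by channel, a scalar filter being one whose channels coincide. Since we divide by $\hat h$, the condition $\hat h(\xi) \neq 0$ means that no channel of $\hat h(\xi)$ vanishes. Operations on sets act element by element.

\begin{definition}[Bandwidth]
	The bandwidth $\xi_f$ of $f \in \cS$ is the least $r \geq 0$ such that $\hat f$ vanishes on $\{ \norm{\xi} \geq r \}$, or $\infty$ if there is no such $r$. We call $f$ bandlimited when $\xi_f < \infty$.
\end{definition}

Given a set of latent images $\cZ \subseteq \cS$, a blur $h$ and a target filter $\varphi$, the observed set and the target set are
\begin{equation}
	\cY = h * \cZ, \qquad \cX = \varphi * \cZ.
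\end{equation}
Model identification asks whether $\cY$ determines $\cX$. The answer depends on the symmetries of $\cZ$.

\begin{definition}[Invariant sets]
	For $s > 0$, let $(\Sigma_s z)(u) = z(s^{-1} u)$. The set $\cZ$ is scale-invariant if $\Sigma_s \cZ \subseteq \cZ$ for all $s > 0$. It is roto-translation invariant if it is closed under composition with rotations and translations of the plane.
\end{definition}

Rigid motions do not change the modulus of a frequency, so they cannot bring hidden content into view:

\begin{restatable}{theorem}{thmRigid} \label{thm:rigid}
	Suppose that $h, \varphi \in \cS$ satisfy $\xi_h < \xi_\varphi < \infty$. Then there exist roto-translation invariant sets $\cZ_1, \cZ_2 \subseteq \cS$ with $h * \cZ_1 = h * \cZ_2$ and $\varphi * \cZ_1 \neq \varphi * \cZ_2$.
\end{restatable}

Scalings do change it, which leads to the main theorem.

\begin{restatable}{theorem}{thmScale} \label{thm:scale}
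	Suppose that $h \in \cS$ satisfies $\hat h(0) \neq 0$ and that $\varphi \in \cS$ is bandlimited. There is a positive $s \geq \xi_\varphi / \xi_h$, depending on $h$ and $\varphi$ alone, such that $\hat h(s^{-1}\xi) \neq 0$ for $\norm{\xi} < \xi_\varphi$, and such that every scale-invariant $\cZ \subseteq \cS$ satisfies
	\begin{equation} \label{eq:sets}
		\cX = \{ x_y,\ y \in \cY \},
	\end{equation}
	where $x_y \in \cS$ has the Fourier transform
	\begin{equation} \label{eq:formula}
		\hat x_y(\xi) = \begin{cases}
			\dfrac{\hat\varphi(\xi)\, \hat y(s^{-1}\xi)}{s^2\, \hat h(s^{-1}\xi)}, & \norm{\xi} < \xi_\varphi, \\[2ex]
			0, & \norm{\xi} \geq \xi_\varphi.
		\end{cases}
	\end{equation}
	In particular, $\cY$ determines $\cX$.
\end{restatable}

The blur need not be bandlimited, in which case $\xi_\varphi / \xi_h = 0$. The statement in~\cite{scanvic} has $s$ where \eqref{eq:formula} has $s^2$. This change is necessary: Appendix~\ref{app:remarks} gives a counterexample to the printed constant, and shows that it is recovered under a different normalization of $\Sigma_s$. Complete proofs of both theorems are in Appendix~\ref{app:proofs}.

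\section{Proposed argument}
\label{section.argument}

\paragraph{A sharper filter}
Let $D = \Sigma_{1/s}$ be the operator that shrinks images by a factor $s$. Shrinking a blurry image shrinks both the scene and the blur. As $D$ only permutes the scenes, $D\cY$ is the same set $\cZ$ observed through the narrower filter $h_s = s^2 Dh$.

\paragraph{Factorization}
For large $s$, the spectrum of $h_s$ has no zero on the band of $\varphi$, so that $\varphi = k * h_s$ for some filter $k$. Observing through $\varphi$ is then observing through $h_s$ and filtering the result by $k$. Thus $\cX = k * D\cY$, and \eqref{eq:formula} is the Fourier transform of $k * Dy$.

\paragraph{Comparison to the original proof}
The proof in~\cite{scanvic} is also elementary, but it works image by image. For one inclusion, it picks a measurement, rescales an underlying scene by $s^{-1}$ and matches two piecewise spectra. For the other, it picks a target image, rescales an underlying scene by $s$ and rewrites the spectrum until the formula appears. This takes nineteen displays, one of which is a seven-line calculation. Our proof has two displays. Both verifications are replaced by the remark that $\hat\varphi / \hat h_s$ is smooth and compactly supported, and the formula does not have to be known in advance.

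\paragraph{Beyond Schwartz images}
The equality $\cX = k * D\cY$ is reached without taking the Fourier transform of any image. It therefore holds even where \eqref{eq:formula} has no pointwise meaning, e.g., for bounded textures that fill the plane.

\begin{restatable}{corollary}{corLp} \label{cor:lp}
	Let $d = 1$, and let $h$, $\varphi$, $D$ and $k$ be as in Theorem~\ref{thm:scale} and its proof. Let $\cZ \subseteq L^p(\mathbb R^2)$ with $1 \leq p \leq \infty$. If $D\cZ = \cZ$, then $\cX = k * D\cY$. If $\cZ$ and $D\cZ$ are only within Hausdorff distance $\delta < \infty$ in $L^p$, then $\cX$ and $k * D\cY$ are within Hausdorff distance $\lVert \varphi \rVert_{L^1} \delta$.
\end{restatable}

\section{Conclusion}

The identification theorem of~\cite{scanvic} comes down to two facts. Shrinking the measurements of a scale-invariant set amounts to shrinking the blur, and a sufficiently shrunken blur divides any given bandlimited filter. The target set is therefore obtained from the observed set by one rescaling and one convolution. As in~\cite{scanvic}, this is a statement about sets. The image built from $y = h * z$ is $\varphi * Dz$, and recovering $\varphi * z$ itself requires further assumptions on $\cZ$.

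\appendices

\section{Additional remarks}
\label{app:remarks}

These remarks justify our departures from~\cite{scanvic} and are not used in the proofs. In the examples, $d = 1$ and $g(u) = e^{-\pi \norm{u}^2}$, so that $\hat g = g$.

\textbf{1) The constant.} A scaling of the plane has Jacobian $s^2$, whereas~\cite{scanvic} uses the one-dimensional value $s$. To see that this matters, take $\cZ = \{ \Sigma_t g,\ t > 0 \}$ and $\xi_h < \xi_\varphi$, so that every admissible $s$ exceeds $1$. For $y = h * \Sigma_s g$, the printed formula returns the spectrum $s \hat\varphi(\xi) g(\xi)$, while the elements of $\cX$ have spectra $t^2 \hat\varphi(\xi) g(t\xi)$. A match would give $e^{\pi (t^2 - 1) \norm{\xi}^2} = t^2 / s$ on the non-empty open set where $\hat\varphi \neq 0$. This forces $t = 1$ and then $s = 1$, a contradiction.

\textbf{2) Normalized scalings.} The printed constant is the right one if $\cZ$ is instead invariant under the $L^2$-normalized scalings $t^{-1}\Sigma_t$. In that case $\cZ = sD\cZ$, and the chain \eqref{eq:chain} below becomes $\cX = s\,k * D\cY$, which is the printed formula. Our proof thus covers both ways of correcting the statement.

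\textbf{3) The roto-translation example.} For Theorem~\ref{thm:rigid}, the proof in~\cite{scanvic} compares $\cS$ with the set of images of bandwidth at most $\xi_h$. These have different measurement sets when $h$ is not identically zero. Indeed, if $h * z = h * g$, then by continuity $\hat z = g$ on the support of $\hat h$. That support contains a point of norm $\xi_h$, at which $\hat z$ is therefore non-zero, so $z$ has bandwidth greater than $\xi_h$. We use a different pair of sets.

\section{Proofs}
\label{app:proofs}

We use the following textbook facts. The space $\cS$ contains the smooth compactly supported functions and is closed under scaling and convolution. Convolution is associative. The Fourier transform is a bijection of $\cS$, and $\widehat{f * z} = \hat f \hat z$.

\thmRigid*

\begin{proof}
	Take $\cZ_1 = \{0\}$, and let $\cZ_2$ consist of all $z \in \cS$ whose spectrum vanishes on the disc $\{ \norm{\xi} \leq \xi_h \}$. Translations modulate the spectrum and rotations rotate it, so both sets are invariant. Moreover, $h * \cZ_1 = h * \cZ_2 = \{0\}$. As $\xi_\varphi > \xi_h$, some channel of $\hat\varphi$ is non-zero at a point $\xi_0$ outside the disc. Let $\hat z$ be a smooth bump supported outside the disc and equal to $1$ at $\xi_0$ in every channel. Then $z \in \cZ_2$ and $\varphi * z \notin \{0\} = \varphi * \cZ_1$.
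\end{proof}

\thmScale*

\begin{proof}
	By continuity, $\hat h$ has no zero on some disc $\{ \norm{\xi} < R \}$ with $R > 0$, and necessarily $R \leq \xi_h$. Fix any $s > \xi_\varphi / R$, so that $s \geq \xi_\varphi / \xi_h$. Write $(Dz)(u) = z(su)$ and $h_s = s^2 Dh$. Rescaling the integration variable by $s$ in \eqref{eq:fourier} and \eqref{eq:conv} gives, for all $z \in \cS$,
	\begin{equation} \label{eq:scaling}
		\widehat{Dz}(\xi) = s^{-2} \hat z(s^{-1}\xi), \qquad D(h * z) = h_s * Dz.
	\end{equation}

	In particular, $\hat h_s(\xi) = \hat h(s^{-1}\xi)$ has no zero on the open disc of radius $sR > \xi_\varphi$, which contains the support of $\hat\varphi$. The quotient $\hat\varphi / \hat h_s$, extended by zero, is thus smooth and compactly supported. It is therefore the Fourier transform of some $k \in \cS$, and $\varphi = k * h_s$.

	Both $D = \Sigma_{1/s}$ and its inverse $\Sigma_s$ map $\cZ$ into itself, so $\cZ = D\cZ$. Hence
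	\begin{equation} \label{eq:chain}
		\cX = k * h_s * D\cZ = k * D(h * \cZ) = k * D\cY.
	\end{equation}
	This is \eqref{eq:sets} with $x_y = k * Dy \in \cS$, whose Fourier transform $\hat k(\xi)\, s^{-2} \hat y(s^{-1}\xi)$ is \eqref{eq:formula}.
\end{proof}

\corLp*

\begin{proof}
	Young's inequality $\lVert f * z \rVert_{L^p} \leq \lVert f \rVert_{L^1} \lVert z \rVert_{L^p}$ and Fubini's theorem give $k * (h_s * z) = (k * h_s) * z$ for $z \in L^p$. The second identity in \eqref{eq:scaling} holds for such $z$ by the same change of variable. Consequently, $k * D\cY = \varphi * D\cZ$ for every $\cZ \subseteq L^p$. Both claims follow, since $\cX = \varphi * \cZ$ and the map $z \mapsto \varphi * z$ is Lipschitz on $L^p$ with constant $\lVert \varphi \rVert_{L^1}$.
\end{proof}

\end{document}
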